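# A Three-Halves Law for the Deterministic Recovery Conditions of Phaseless Imaging with Decoding Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kazemi, Yonel and Yazıcı gave deterministic conditions on a forward map and a bi-Lipschitz decoder for exact recovery by unrolled Wirtinger Flow. One aim was to recover $N$-pixel images from $M<N$ intensities. We determine how few measurements these conditions allow when they are imposed on the whole encoded space $\mathbb C^K$. Let $\theta\le 2/5$ bound their normalized perturbation constant, a range that covers their guarantee. For bounded decoder distortion and large $K$, every forward map needs

$$M\ge N+cK^2/(1+\theta\sqrt K).$$

When $N/K$ is also large, we construct a forward map and a nearly isometric nonlinear decoder that attain this excess over $N$ within a factor $O(\sqrt{\log K})$. The constants depend only on the distortion bound. For fixed $\theta>0$, the least excess is therefore of order $K^{3/2}$, up to that factor. Linear decoders need order $NK$ measurements. The lower bounds concern the recovery conditions and do not exclude recovery by other means.

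## I. Introduction

### A. Motivation and Prior Art

Wirtinger Flow (WF) recovers an image from intensities by spectral initialization followed by gradient descent [2]. Its original analysis uses random sampling vectors. Yonel and Yazıcı [3] replaced randomness by a concentration bound on the spectral matrix, required at every image. Kazemi, Yonel and Yazıcı [1] restricted that bound to the range of a decoder and added a local condition coupling the decoder to the forward map. They argue that the restriction lowers the sample complexity, but give no count of measurements.

Other guarantees for generative priors do not supply this count. Hand, Leong and Voroninski [4] assume expansive ReLU networks. Liu, Ghosh and Scarlett [5] optimize a spectral objective over the range of the generator. Both obtain counts nearly linear in the encoded dimension, but neither requires the full spectral norm control of [1].

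The closest lower bounds that we know concern unrestricted signals. Exact projective 2-designs need $N^2$ vectors [6]. For Gaussian sampling, a signal aligned with one sampling vector spoils uniform fourth moment bounds [7]. The second observation extends to linear decoders, as we show below. A nonlinear decoder, however, can avoid all such signals.

### B. Our Approach and its Advantages

We minimize the number of measurements over all forward maps and all decoders of bounded distortion. The lower bound assumes nothing about the decoder's architecture or about the norms and directions of the sampling vectors. It treats the spectral matrix as a Lipschitz function of a Gaussian encoded image. To our knowledge, it is the first bound for these conditions beyond the rank obstruction $M\ge N$.

The matching construction bends a subspace slightly, so that none of its points correlates strongly with a Gaussian sampling vector. Several ingredients are known:

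- The usefulness of such incoherence appears in [8], [9].
- The scale $n^{3/2}$ governs empirical third moments of Gaussian vectors in dimension $n$ [10], [11].
- We use a reference coordinate and cube roots of unity, as in holography and polarization [12].
- Mutually unbiased bases provide exact designs [13].

### C. Notation and Organization of the Paper

We write $K$ for the encoded dimension, called $N_y$ in [1]. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and Lipschitz constants refer to these norms. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For Hermitian matrices, $\langle X,X'\rangle=\operatorname{Tr}(XX')$. Positive constants $c,C$ may change between lines and depend only on their subscripts.

Section II states the conditions, Section III presents the results, and Section IV concludes. The appendices contain the proofs.

## II. Problem Statement

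### A. The Measurement Model

An image $x\in\mathbb C^N$ is observed through $d_m=|a_m^Hx|^2$, $m=1,\dots,M$. We absorb a factor $M^{-1/4}$ into each $a_m$. The normalized lifted normal operator of [1] and its perturbation are then

$$\Phi(X)=\sum_{m=1}^M(a_m^HXa_m)\,a_ma_m^H,\qquad \Delta(X)=\Phi(X)-X-\operatorname{Tr}(X)I .$$

The spectral matrix of $x$ is $\Phi(xx^H)$. For a decoder $\mathcal H:\mathbb C^K\to\mathbb C^N$, put

$$D(y)=\Delta\big(\mathcal H(y)\mathcal H(y)^H\big).$$

### B. The Recovery Conditions

Theorem 1 of [1] assumes the following three conditions. As in [1, Sec. V-C], we impose them on all of $\mathbb C^K$.

**Condition 1.** $\mathcal H(0)=0$, and there are $\mu\ge\tilde\mu>0$ with
$$\tilde\mu\|y-y'\|\le\|\mathcal H(y)-\mathcal H(y')\|\le\mu\|y-y'\|.$$

**Condition 2.** $\|D(y)\|\le\delta\|\mathcal H(y)\|^2$.

**Condition 3.** For some $\epsilon_y>0$ and all $\|y-y'\|\le\epsilon_y\|y'\|$,
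$$\|D(y)-D(y')\|\le\omega\|D(\sqrt{\lambda_0}\,u_0)\|.$$
Here $\lambda_0=\|yy^H-y'y'^H\|$, as in the appendix of [1], and $u_0$ is a unit leading eigenvector of this difference.

In [1], the neighborhood in Condition 3 is taken modulo phase. This does not affect our results: the lower bound uses only the version above, and the construction satisfies the inequality for all $y,y'$.

We call a forward map and decoder *$(\kappa,\theta)$-admissible* if Conditions 1–3 hold with

$$\mu/\tilde\mu\le\kappa,\qquad \omega\delta\,(\mu/\tilde\mu)^2\le\theta .$$

The feasibility requirement $\delta_1<1$ of [1, Sec. V-A] implies $\omega\delta(\mu/\tilde\mu)^2<1/(2\sqrt2)$. Hence the range $\theta\le2/5$ covers that guarantee.

For an admissible pair and nearby $y,y'$, the conditions give

$$\|D(y)-D(y')\|\le\theta\tilde\mu^2\|yy^H-y'y'^H\|. \tag{1}$$

Summing (1) along segments and using continuity at zero shows that $D$ is $2\theta\tilde\mu^2$-Lipschitz on the unit ball. Summing along rays gives

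$$\|D(y)\|\le\theta\tilde\mu^2\|y\|^2\le\theta\|\mathcal H(y)\|^2. \tag{2}$$

## III. Sample Complexity Bounds

### A. Main Results

**Theorem 1.** *For every $\kappa\ge1$ there are $c_\kappa>0$ and $K_\kappa$ with the following property. Every $(\kappa,\theta)$-admissible pair with $0\le\theta\le2/5$ has $M\ge N$. If $K\ge K_\kappa$, then*

$$M\ \ge\ N+c_\kappa\,\frac{K^2}{1+\theta\sqrt K}.$$

*Proof:* See Appendix A.

**Theorem 2.** *For every $\kappa>1$ there is $C_\kappa$ such that the following hold whenever $K\ge C_\kappa$ and $N\ge C_\kappa K$.*

*(i) For $0\le\theta\le2/5$, there is a $(\kappa,\theta)$-admissible pair with $\omega=1$ and*

$$M\ \le\ N+C_\kappa\,\frac{K^2}{1+\theta\sqrt{K/\log K}}.$$

*(ii) For $0<\delta<1$, Conditions 1 and 2 alone can be met with $\mu/\tilde\mu\le\kappa$ and $M\le N+C_\kappa\delta^{-2}K\log^3K$.*

*Proof:* See Appendix B.

**Theorem 3.** *If $\mathcal H$ is real-linear and injective, and Condition 2 holds with $\delta<1$, then*

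$$M\ge\frac{1-\delta}{2+\delta}\,NK .$$

*Conversely, for every $K\le N$ there are a linear isometric decoder and a forward map with $\delta=0$ and $M\le5NK$.*

*Proof:* See Appendix C.

WF also converges on our construction. We prove this directly, without using the conclusion of [1]. For a true encoded image $y^*$, the loss is

$$\mathcal K(y)=\tfrac12\langle\Phi(E),E\rangle,\qquad E=\mathcal H(y)\mathcal H(y)^H-\mathcal H(y^*)\mathcal H(y^*)^H .$$

**Proposition 1.** *For every $\kappa>1$ there is $\epsilon_\kappa>0$ such that, for $\theta\le\epsilon_\kappa$, the pair constructed for Theorem 2(i) has the following property. If $y^*\neq0$ and $\|y^{(0)}-y^*\|\le\epsilon_\kappa\|y^*\|$, then the iterates*

$$y^{(l)}=y^{(l-1)}-\epsilon_\kappa\|y^{(0)}\|^{-2}\,\nabla\mathcal K(y^{(l-1)})$$

*converge to $y^*$ linearly, at a rate depending only on $\kappa$. At nonsmooth points, any Clarke subgradient may be used.*

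*Proof:* See Appendix D.

### B. Sketch of Proof for Theorem 1

Draw a Gaussian encoded image. By (2), the spectral matrix must correlate with the outer product of the centered image. We bound this correlation from above.

First, only $O_\kappa(M-N)$ intensities can fluctuate appreciably. Second, the spectral matrix is a sum of fixed rank-one matrices with varying coefficients. This turns (1) into a bound of order $(1+\theta\sqrt K)/K^2$ on its covariance-weighted Frobenius variance.

If the two factors of the outer product were independent, these facts would bound the squared correlation by $O_\kappa(M-N)$ times that variance, up to a small error. Gaussian interpolation makes the factors independent after smoothing. Analytic continuation then removes the smoothing.

### C. Key Outcomes

*a) The regime $M\le N$:* The guarantee of [1] never covers $M<N$. For fixed distortion and large $K$, it does not cover $M=N$ either. This does not contradict the experiments in [1], but those with $M=0.5N$ need a different explanation.

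*b) The benefit of nonlinearity:* By Theorem 3 with $K=N$, the unrestricted condition of [3], with $\delta\le0.184$, needs $N^2/3$ measurements. By Theorem 3 and (2), an admissible linear decoder with $\theta\le2/5$ needs $NK/4$. For fixed $\kappa>1$ and $\theta>0$, Theorem 2 needs only $N+O(K^{3/2}\sqrt{\log K})$. Its decoder can be placed within any fixed Lipschitz distance of a linear isometry.

*c) The cost of Condition 3:* Theorem 2(ii) shows that concentration alone costs an excess nearly linear in $K$. The exponent $3/2$ is therefore the cost of adding Condition 3.

*d) Very small perturbations:* For $\theta\le K^{-1/2}$, the two bounds match up to constants. Where both theorems apply, the least excess is $\Theta_\kappa(K^2)$.

## IV. Conclusion

For fixed $\kappa>1$ and $0<\theta\le2/5$, and for large $K$ and $N/K$, the least excess $M-N$ allowed by the conditions of [1] lies between constant multiples of $K^{3/2}$ and $K^{3/2}\sqrt{\log K}$. A guarantee for fewer measurements must weaken the conditions.

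We have not closed the logarithmic gap, and our proof does not give a numerical value for $c_\kappa$. The construction uses a designed forward map, a convex projection and a phase reference. We leave open whether finite ReLU networks or phase-equivariant decoders attain the same count.

## Appendix A: Proof of Theorem 1

By (2), the spectral matrix of any nonzero decoded image is positive definite. Its rank is at most $M$, so $r:=M-N\ge0$.

Scale the decoder so that $\mu=1$, and hence $\tilde\mu\ge1/\kappa$. Assume $K\ge100\kappa^4$, and put

$$k=2K,\qquad \Lambda=\frac{K^2}{1+\theta\sqrt K},\qquad L=10\kappa^2 .$$

### A. Gaussian Preliminaries

Identify $\mathbb C^K$ with $\mathbb R^k$, and let $g\sim\mathcal N(0,I/k)$. For a function with Hermite decomposition $u=\sum_ju^{(j)}$, define $T_\rho u=\sum_j\rho^ju^{(j)}$. For $\rho\in[0,1]$, this equals $\mathbb E_{g'}u(\rho g+\sqrt{1-\rho^2}g')$, where $g'$ is an independent copy of $g$.

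We use the Gaussian Poincaré inequality and Nelson's hypercontractive inequality (see [14]). For Lipschitz $u$, they state that

$$\operatorname{Var}u\le\sum_jj\,\mathbb E|u^{(j)}|^2=k^{-1}\mathbb E\|\nabla u\|^2, \tag{3}$$

$$\mathbb E|T_\rho u|^4\le(\mathbb E|u|^2)^2\qquad(0\le\rho\le1/\sqrt3). \tag{4}$$

Gaussian integration by parts applied to $u-L$ also gives

$$\|\nabla T_\sigma u\|^2\le L^2k/(1-\sigma^2)\qquad(0\le u\le2L,\ 0\le\sigma<1). \tag{5}$$

Let $\pi$ be the projection onto the unit ball. Set $x=\mathcal H(\pi(g))$, and regard $d_m=|a_m^Hx|^2$, $D=D(\pi(g))$ and

$$Y=\sum_md_ma_ma_m^H=xx^H+\|x\|^2I+D$$

as functions of $g$. The maps $x$, $D$ and $Y$ have Lipschitz constants at most $1$, $2\theta$ and $5$. Also $\|x\|\le1$, $\|D\|\le\theta\tilde\mu^2$ and $0\preceq Y\preceq3I$. Therefore, almost everywhere,

$$\sum_md_m^2=x^HYx\le3,\qquad \sum_m\|\nabla d_m\|^2=\sum_{i=1}^k\langle\partial_iY,\partial_i(xx^H)\rangle\le10k. \tag{6}$$

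Write

$$\bar d_m=\mathbb Ed_m,\quad \bar Y=\mathbb EY,\quad \tilde Y=Y-\bar Y,\quad z=x-\mathbb Ex,\quad \Sigma=\mathbb Ezz^H.$$

Then $\|\tilde Y\|\le3$ and $\operatorname{Tr}\Sigma\le1$. Moreover,

$$\|\Sigma\|\le1/K,\qquad a_m^H\Sigma a_m\le\bar d_m,\qquad \sum_m\bar d_m^{\,2}\le3. \tag{7}$$

The first bound follows by applying (3) to the real and imaginary parts of $v^Hx$ for unit $v$.

Since $\operatorname{Var}\|g\|^2=1/K$, we have $\mathbb E\|\pi(g)\|^2\ge1-K^{-1/2}\ge0.9$. Condition 1 and (2) now give

$$\operatorname{Tr}\Sigma=\tfrac12\mathbb E\|x(g)-x(g')\|^2\ge0.9\tilde\mu^2,\qquad \bar Y\succeq(2\kappa^2)^{-1}I. \tag{8}$$

### B. Variance of the Spectral Matrix

For $W\succeq0$, define $\langle X,X'\rangle_W=\operatorname{Tr}(XWX'W)$ on Hermitian matrices, with seminorm $\|\cdot\|_W$.

**Lemma 1.** *If $n\ge K$, $0\preceq W\preceq I$ and $W\preceq n\Sigma$, then $\mathbb E\|\tilde Y\|_W^2\le16nK/\Lambda$.*

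*Proof:* Write $\partial_iY=R_i+\partial_iD$, where $R_i=\partial_i(xx^H+\|x\|^2I)$. We have $\operatorname{Tr}W^2\le n$ and $\|\partial_i(xx^H)\|_F\le2$, and $\|x\|^2$ is 2-Lipschitz. Hence $\sum_i\|R_i\|_W^2\le8k+8n$.

Expanding $\|\partial_iY-\partial_iD\|_W^2$ shows that

$$\|\partial_iY\|_W^2\le\|R_i\|_W^2+2\langle\partial_iY,\partial_iD\rangle_W .$$

Now use the rank-one expansion of $Y$. Since $\|Wa_m\|^2\le a_m^HWa_m\le n\bar d_m$,

$$\begin{aligned}\sum_i\langle\partial_iY,\partial_iD\rangle_W&=\sum_m(Wa_m)^H\Big(\sum_i\partial_id_m\,\partial_iD\Big)(Wa_m)\\&\le2\theta n\sum_m\|\nabla d_m\|\,\bar d_m\ \le\ 2\theta n\sqrt{30k}.\end{aligned}$$

The first inequality holds because the inner sum is the derivative of $D$ in the direction $\nabla d_m$. The second uses (6) and (7).

Applying (3) to the entries of $W^{1/2}YW^{1/2}$ yields

$$\mathbb E\|\tilde Y\|_W^2\le8+\frac{4n}{K}+\frac{16\theta n}{\sqrt K}\le\frac{16nK}{\Lambda}.\qquad\blacksquare$$

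### C. Few Intensities Fluctuate

**Lemma 2.** *Let $0<\varepsilon<1$ and $K\ge2L^4\varepsilon^{-3}$. There is a set $\mathbb A$ of indices such that*

$$|\mathbb A|\le5L^2\varepsilon^{-2}r,\qquad \sum_{m\notin\mathbb A}\operatorname{Var}d_m\le13\varepsilon .$$

*Proof:* Put $b_m=\sqrt{\bar d_m}\,\bar Y^{-1/2}a_m$ and $u_m=d_m/\bar d_m$, with $u_m=0$ if $\bar d_m=0$. Then

$$\sum_mb_mb_m^H=I,\qquad \hat Y:=\bar Y^{-1/2}Y\bar Y^{-1/2}=\sum_mu_mb_mb_m^H .$$

By (8), both the norm and the Lipschitz constant of $\hat Y$ are at most $L$.

We have $\|b_m\|\le1$ and $\sum_m(1-\|b_m\|^2)=r$. Thus $\mathbb A_0=\{m:\|b_m\|^2<1/2\}$ has at most $2r$ elements. Outside $\mathbb A_0$, the inequality $u_m\|b_m\|^2\le\|\hat Y\|$ gives $0\le u_m\le2L$.

Let $\sigma^2=1-\varepsilon$ and $v_m=T_\sigma u_m$, and define

$$\mathbb S=\{m\notin\mathbb A_0:\operatorname{Var}v_m>\varepsilon\}.$$

For $m\in\mathbb S$, (3) and (5) give

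$$\mathbb E\|\nabla v_m\|^2\ge\varepsilon k,\qquad \|\nabla v_m\|^2\le L^2k/\varepsilon. \tag{9}$$

Let $P_0$ project onto the orthogonal complement of $\{b_m:m\notin\mathbb S\}$. Its rank is at least $|\mathbb S|-r$. The vectors $b_m'=P_0b_m$, $m\in\mathbb S$, satisfy $\sum b_m'b_m'^H=P_0$. Their Gram matrix is therefore $I-Q$, where $Q$ is an orthogonal projection with $\operatorname{Tr}Q\le r$.

For a real diagonal matrix $U=\operatorname{diag}(w_m)$,

$$\Big\|\sum_{\mathbb S}w_mb_m'b_m'^H\Big\|_F^2=\operatorname{Tr}\big(U(I-Q)U(I-Q)\big)\ge\sum_{\mathbb S}(1-2Q_{mm})w_m^2, \tag{10}$$

because $\operatorname{Tr}(UQUQ)\ge0$.

The matrix $Z=P_0(T_\sigma\hat Y)P_0=\sum_{\mathbb S}v_mb_m'b_m'^H$ is $L$-Lipschitz. Applying (10) to its derivatives gives

$$\begin{aligned}\sum_{\mathbb S}(1-2Q_{mm})\|\nabla v_m\|^2&\le\sum_i\|\partial_iZ\|_F^2\\&=\sum_{\mathbb S}b_m'^H\Big(\sum_i\partial_iv_m\,\partial_iZ\Big)b_m'\le L\sum_{\mathbb S}\|\nabla v_m\|.\end{aligned}$$

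Take expectations and use (9):

$$\varepsilon k|\mathbb S|\le2rL^2k/\varepsilon+L^2\sqrt{k/\varepsilon}\,|\mathbb S| .$$

By the assumption on $K$, the last term is at most half the left side. Hence $|\mathbb S|\le4L^2r/\varepsilon^2$, and $\mathbb A=\mathbb A_0\cup\mathbb S$ has the stated size.

Finally, $1-\sigma^{2j}\le j\varepsilon$. By (3), (6) and (7),

$$\sum_{m\notin\mathbb A}\operatorname{Var}d_m\le\sum_{m\notin\mathbb A}\bar d_m^{\,2}\operatorname{Var}v_m+\frac\varepsilon k\sum_m\mathbb E\|\nabla d_m\|^2\le13\varepsilon.\qquad\blacksquare$$

### D. A Correlation That Cannot Be Small

For complex $|\rho|\le1$, define

$$f(\rho)=\mathbb E\big[(T_{\bar\rho}z)^H\,\tilde Y\,(T_\rho z)\big].$$

This function is holomorphic in the open unit disc, and $|f|\le3$.

**Lemma 3.** *There is $\nu_\kappa\in(0,1)$, depending only on $\kappa$, such that $\max_{0\le\rho\le1/2}|f(\rho)|\ge\nu_\kappa$.*

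*Proof:* Put $s=\operatorname{Tr}\Sigma$. Since $f(1)=\mathbb E\langle Y,zz^H-\Sigma\rangle$,

$$f(1)=\mathbb E|x^Hz|^2-\mathbb Ex^H\Sigma x+\operatorname{Cov}(\|x\|^2,\|z\|^2)+\mathbb E\langle D,zz^H-\Sigma\rangle .$$

The first term is at least $|\mathbb Ex^Hz|^2=s^2$. The second has modulus at most $1/K$. The third has modulus at most $4/K$ by (3), since its arguments are 2- and 4-Lipschitz. The last has modulus at most $2\theta\tilde\mu^2s$. By (8),

$$f(1)\ge s(s-0.8\tilde\mu^2)-5/K\ge0.04\kappa^{-4}.$$

For $\rho\in[0,1]$, (3) gives $\mathbb E\|z-T_\rho z\|^2\le1-\rho$. Thus $|f(\rho)-f(1)|\le6\sqrt{1-\rho}$. At $\rho_0=1-(300\kappa^4)^{-2}$, we obtain $|f(\rho_0)|\ge0.02\kappa^{-4}$.

Consider all holomorphic functions on the disc that are bounded by 3 and satisfy this last inequality. By Montel's theorem, they form a compact family under locally uniform convergence. By the identity theorem, none vanishes identically on $[0,1/2]$. Their maximum moduli on this interval therefore have a positive infimum depending only on $\kappa$. $\blacksquare$

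### E. Decoupling

**Lemma 4.** *Let $0<\varepsilon<1$ and $\varepsilon\Lambda\ge K$. Suppose that $|\mathbb A|\le\varepsilon^2\Lambda$ and $\sum_{m\notin\mathbb A}\operatorname{Var}d_m\le13\varepsilon$. Then $|f(\rho)|\le24\sqrt\varepsilon$ for $0\le\rho\le1/2$.*

*Proof:* Set $n=\varepsilon\Lambda$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues at least $1/n$, and put $p=Pz$.

For $w=T_\rho z$ or $w=T_\rho p$, (4) and (7) give $\sum_m\mathbb E|a_m^Hw|^4\le3$. Hence, for any real square-integrable functions $\phi_m$,

$$\Big|\mathbb E\,w^H\Big(\sum_m\phi_ma_ma_m^H\Big)w\Big|\le\Big(3\sum_m\mathbb E\phi_m^2\Big)^{1/2}. \tag{11}$$

We make three successive replacements in $f(\rho)$.

*Step 1.* Replace $\tilde Y$ by $\tilde Y_{\mathbb A}=\sum_{m\in\mathbb A}(d_m-\bar d_m)a_ma_m^H$. By (11), the error is at most $\sqrt{39\varepsilon}$.

*Step 2.* Replace $z$ by $p$. The matrix $\tilde Y_{\mathbb A}$ is a difference of two matrices between $0$ and $3I$, so its norm is at most 3. It is supported on the span of $\{a_m:m\in\mathbb A\}$. If $P_{\mathbb A}$ projects onto that span, then

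$$\mathbb E\|P_{\mathbb A}T_\rho(z-p)\|^2\le\operatorname{Tr}\big(P_{\mathbb A}(I-P)\Sigma\big)\le|\mathbb A|/n\le\varepsilon .$$

The error is therefore at most $6\sqrt\varepsilon$.

*Step 3.* Let $\{\psi_j\}$ be a real orthonormal basis of the span of $\{d_m-\bar d_m:m\in\mathbb A\}$ in $L^2$. Put $Y_j=\mathbb E\psi_j\tilde Y$ and $Y'=\sum_j\psi_jY_j$. Thus $Y'$ arises by projecting every coefficient $d_m-\bar d_m$ of $\tilde Y$ onto that span. The coefficients in $\mathbb A$ are unchanged, and the others do not grow in $L^2$. By (11), replacing $\tilde Y_{\mathbb A}$ by $Y'$ costs at most $\sqrt{39\varepsilon}$.

Bessel's inequality and Lemma 1, applied with $W=P$ and with $W=K\Sigma$, give

$$\mathbb E\|PY'P\|_F^2\le16\varepsilon K,\qquad \sum_j\|Y_j\|_\Sigma^2\le16/\Lambda. \tag{12}$$

It remains to bound $\mathbb E(T_\rho p)^HY'(T_\rho p)$. Let $g,g_1,g_2$ be jointly Gaussian, each with law $\mathcal N(0,I/k)$. Give $g$ coordinatewise correlation $\rho$ with each of $g_1,g_2$, and give $g_1,g_2$ coordinatewise correlation $t\in[0,\rho^2]$. The joint covariance is positive definite because $\rho\le1/2$. Define

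$$\varphi(t)=\mathbb E\,p(g_1)^HY'(g)\,p(g_2).$$

At $t=\rho^2$, the vectors $g_1,g_2$ are conditionally independent given $g$. So $\varphi(\rho^2)$ is the remaining quantity.

At $t=0$, the vectors $g_1,g_2$ are independent, which gives $\mathbb E|p(g_1)^HY_jp(g_2)|^2\le\|Y_j\|_\Sigma^2$. By Cauchy–Schwarz and (12),

$$|\varphi(0)|\le\sum_j\|Y_j\|_\Sigma\le\sqrt{16|\mathbb A|/\Lambda}\le4\varepsilon .$$

Differentiating the Gaussian density and integrating by parts gives Price's identity,

$$\varphi'(t)=\frac1k\sum_{i=1}^k\mathbb E\,\partial_ip(g_1)^H\,PY'(g)P\,\partial_ip(g_2).$$

Let $G_l$ have columns $\partial_ip(g_l)$, for $l=1,2$. Since $p$ is 1-Lipschitz, $\|G_l\|_F\le\sqrt k$, and the complex operator norm of $G_l$ is at most $\sqrt2$. Thus $\|G_2G_1^H\|_F\le\sqrt{2k}$. By (12),

$$|\varphi'(t)|\le K^{-1/2}\,\mathbb E\|PY'P\|_F\le4\sqrt\varepsilon .$$

Hence $|\varphi(\rho^2)|\le4\varepsilon+\sqrt\varepsilon$. Adding the three replacement errors proves the lemma. $\blacksquare$

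### F. Completion of the Proof

Take $\varepsilon=(\nu_\kappa/25)^2$ and $K_\kappa=2L^4\varepsilon^{-3}$. For $K\ge K_\kappa$, both $K\ge100\kappa^4$ and $\varepsilon\Lambda\ge K$ hold. By Lemmas 3 and 4, the set from Lemma 2 must satisfy $|\mathbb A|>\varepsilon^2\Lambda$. Therefore

$$M-N=r\ge\frac{\varepsilon^4}{5L^2}\,\Lambda.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

We first work in a dimension $n=O_\kappa(K)$, identifying $\mathbb C^K$ with the first $K$ coordinates of $\mathbb C^n$. A *core* consists of

- vectors $c_1,\dots,c_J\in\mathbb C^n$ with $\sum_jc_jc_j^H=\tau I$ and $\tau^2\ge J$, and
- a map $\mathcal W:\mathbb C^K\to\mathbb C^n$ with $\|\mathcal W(y)\|=\|y\|$.

Let $\Delta_c$ be the perturbation operator of these vectors, and put $D_c(y)=\Delta_c(\mathcal W(y)\mathcal W(y)^H)$.

### A. Extension to Dimension $N$

**Lemma 5.** *Given a core, $N>n$, $\gamma\in(0,1)$ and $\delta\ge0$, define*

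$$\mathcal H(y)=\big(\gamma\|y\|,\ \sqrt{1-\gamma^2}\,\mathcal W(y),\ 0\big)\in\mathbb C\oplus\mathbb C^n\oplus\mathbb C^{N-n-1}. \tag{13}$$

*There is a forward map with $M=3J+N-n$ for which*

$$D(y)=\operatorname{diag}\big(\delta\|y\|^2,\ (1-\gamma^2)D_c(y),\ 0\big). \tag{14}$$

*Proof:* Write $x=\mathcal H(y)=(\xi,w,0)$, so that $\|x\|=\|y\|$ and $\xi=\gamma\|x\|$.

Take the $3J$ vectors $3^{-1/4}(\tau^{-1/2}\zeta,c_j,0)$, where $\zeta^3=1$. Both $\zeta$ and $\zeta^2$ average to zero. These vectors therefore contribute

$$\begin{pmatrix}J\tau^{-2}\xi^2+\|w\|^2&\xi w^H&0\\ \xi w&\|x\|^2I+ww^H+\Delta_c(ww^H)&0\\0&0&0\end{pmatrix}$$

to the spectral matrix. To obtain (14), we must add $\xi^2\operatorname{diag}(\chi,0,\gamma^{-2}I)$, where $\chi=2-J\tau^{-2}+\delta\gamma^{-2}>0$.

Put $p=N-n-1$. Deleting the constant row of the unitary Fourier matrix of order $p+1$ gives columns $s_0,\dots,s_p\in\mathbb C^p$ with

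$$\sum_ls_l=0,\qquad \sum_ls_ls_l^H=I. \tag{15}$$

The $p+1$ vectors $(\alpha,0,s_l/(\alpha\gamma))$, with $\alpha^4=\chi/(p+1)$, contribute exactly the missing matrix. $\blacksquare$

### B. An Exact Core

Choose a prime $q\in[K,2K]$. There are $q+1$ mutually unbiased bases of $\mathbb C^q$, one of which is the standard basis. Their vectors $c$ satisfy [13]

$$\sum_c|c^Hw|^2cc^H=ww^H+\|w\|^2I .$$

Project these vectors onto $\mathbb C^K$ and take $\mathcal W(y)=y$. This gives a core with $n=K$, $\tau=q+1$, $J=q(q+1)\le6K^2$ and $D_c=0$.

### C. A Gaussian Core

**Lemma 6.** *Let $\eta>0$ be below an absolute constant, and let $K\ge C_\eta$. Put $n=\lceil K/\eta^2\rceil$, and suppose $n\log n\le J\le n^2$. There is a core for which $\mathcal W(y)-y$ is positively homogeneous and $C\eta$-Lipschitz, and*

$$\|D_c(y)-D_c(y')\|\le C_\eta\frac{n^{3/2}\sqrt{\log n}}J\,\|yy^H-y'y'^H\|, \tag{16}$$

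$$\|D_c(y)\|\le C_\eta\beta\|y\|^2,\qquad \beta:=\sqrt{\frac{n\log n}J}+\frac{n\log^3n}J. \tag{17}$$

*Proof:* Put $s=\lfloor K/\log n\rfloor$ and $t=2\sqrt{n/s}$. Then $4\log n\le t^2\le C_\eta\log n$. Let $[\,\cdot\,]$ denote projection onto the complex disc of radius $t$.

*Step 1: Choice of vectors.* Draw independent standard complex Gaussian vectors $g_1,\dots,g_J\in\mathbb C^n$. With positive probability, the following three statements all hold.

(a) Every matrix formed from at most $2s$ of these columns has singular values in $[\sqrt n/2,2\sqrt n]$. Its first $K$ rows have norm at most $C\sqrt K$.

(b) The matrix $S=J^{-1}\sum_jg_jg_j^H$ satisfies $\|S-I\|\le C\sqrt{n/J}$.

(c) For all $x,h,v$ in the unit ball,

$$\Big|\frac1J\sum_j[g_j^Hx]\,\overline{[g_j^Hh]}\,\big|[g_j^Hv]\big|^2-v^H\big(xh^H+(h^Hx)I\big)v\Big|\le C_\eta\beta .$$

For (a) and (b), recall that an $l\times l'$ Gaussian matrix with $l\ge l'$ has its singular values within $C(\sqrt{l'}+u)$ of $\sqrt l$, except with probability $2e^{-u^2}$ [15, Sec. 4.6]. This gives (b). There are at most $J^{2s}\le e^{4K}$ column sets in (a), so a union bound with $u=3\sqrt K$ gives (a).

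For (c), the summands are bounded by $t^4$ and have bounded second moments. Without clipping, their mean is the subtracted term. By Cauchy–Schwarz, clipping changes this mean by at most $Ce^{-t^2/2}\le C/J$. Apply Bernstein's inequality on an $n^{-3}$-net of triples, whose cardinality is at most $e^{Cn\log n}$. The resulting deviation is at most

$$C\big(\sqrt{n\log n/J}+t^4n\log n/J\big)\le C_\eta\beta .$$

Under (a), $\|g_j\|\le2\sqrt n$, so passing from the net to all triples costs at most $Ct^3n^{-5/2}\le C_\eta\beta$. This proves (c).

*Step 2: Concentration on a convex set.* Define

$$\mathbb P=\{x:|g_j^Hx|\le t\text{ for all }j\}.$$

A vector $v$ in the unit ball has $|g_j^Hv|\ge t$ for at most $s$ indices. Otherwise (a) would give $(s+1)t^2\le4n$, contrary to the definition of $t$.

Let $x\in\mathbb P$, and let $x,h,v$ lie in the unit ball. In (c), the factor involving $x$ is never clipped. The other factors are clipped on at most $2s$ indices. On those indices, (a) gives

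$$\sum|g_j^Hx|\,|g_j^Hh|\,|g_j^Hv|^2\le t(2\sqrt n)^3 .$$

If $h=x$, the same sum is at most $4t^2n$.

Let $\Delta_g$ be the perturbation operator of the vectors $J^{-1/4}g_j$. Since $J\le n^2$, we conclude that

$$\|\Delta_g(xh^H+hx^H)\|\le C_\eta\frac{n^{3/2}\sqrt{\log n}}J,\qquad \|\Delta_g(xx^H)\|\le C_\eta\beta. \tag{18}$$

Put $R=S^{-1/2}$ and $c_j=J^{-1/4}Rg_j$, so that $\tau=\sqrt J$. By (b), both $R$ and $R^{-1}$ are within $C\sqrt{n/J}\le\eta$ of $I$. The corresponding normal operators satisfy $\Phi_c(X)=R\,\Phi_g(RXR)\,R$. Hence

$$\|\Delta_c(X)\|\le4\|\Delta_g(RXR)\|+C\sqrt{n/J}\,\|X\|_* .$$

Thus (18) holds for $\Delta_c$, with larger constants, whenever $\|h\|\le1$ and $x$ lies in the convex set

$$\mathbb B=\{x:\|x\|\le1,\ Rx\in2\mathbb P\}.$$

*Step 3: Bending the subspace.* Let $\Pi$ be the Euclidean projection onto $\mathbb P$. For $u,u'$ in the unit ball of $\mathbb C^K$, put $e=u-\Pi(u)$ and $e'=u'-\Pi(u')$.

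The residual $e$ is normal to $\mathbb P$ at $\Pi(u)$. It therefore lies in the span of those $g_j$ whose constraints are active there. Since $\|\Pi(u)\|\le1$, at most $s$ constraints are active. So $e-e'$ lies in the span of at most $2s$ columns. By (a), its projection onto $\mathbb C^K$ has norm at most $C\eta\|e-e'\|$.

Firm nonexpansiveness of $I-\Pi$ gives

$$\|e-e'\|^2\le\operatorname{Re}\,(e-e')^H(u-u')\le C\eta\|e-e'\|\,\|u-u'\| .$$

Consequently, $\tilde w(u)=R^{-1}\Pi(u)$ differs from $u$ by a $C\eta$-Lipschitz map vanishing at zero. On the unit sphere,

$$\|\tilde w\|^2-1=2\operatorname{Re}\,u^H(\tilde w-u)+\|\tilde w-u\|^2$$

has supremum norm and Lipschitz constant at most $C\eta$. The same is then true of $w(u)-u$, where $w=\tilde w/\|\tilde w\|$. Also $w(u)\in\mathbb B$, since $\|\tilde w\|\ge1/2$.

Define $\mathcal W(y)=\|y\|\,w(y/\|y\|)$ and $\mathcal W(0)=0$. This map preserves norms, and $\mathcal W(y)-y$ is $C\eta$-Lipschitz. It commutes with global phases because $\mathbb P$ is phase invariant. Step 2 gives (17).

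*Step 4: Differences.* Both sides of (16) are phase invariant, so we may assume $y^Hy'\ge0$. Then

$$\|yy^H-y'y'^H\|_F^2\ge\tfrac12\|y+y'\|^2\|y-y'\|^2\ge\tfrac14(\|y\|+\|y'\|)^2\|y-y'\|^2. \tag{19}$$

Put $a=\mathcal W(y)+\mathcal W(y')$ and $h=\mathcal W(y)-\mathcal W(y')$. By convexity, $a\in(\|y\|+\|y'\|)\mathbb B$. Also $\|h\|\le2\|y-y'\|$, and

$$D_c(y)-D_c(y')=\tfrac12\Delta_c(ah^H+ha^H).$$

Step 2 and (19) give (16), since a matrix of rank at most two has Frobenius norm at most $\sqrt2$ times its spectral norm. $\blacksquare$

### D. Completion of the Proof

Choose $\gamma\in(0,1/9]$ with $(1+3\gamma)/(1-3\gamma)\le\kappa$. Put $\eta=c\gamma^2$ for a small absolute constant $c$. For either core, the decoder (13) differs from the isometry $y\mapsto(0,y,0)$ by a $3\gamma$-Lipschitz map. Thus Condition 1 holds with $\mu/\tilde\mu\le\kappa$.

For part (i), set $\delta=\theta/\kappa^2$. Use Lemma 6 with

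$$J=\big\lceil C_\eta n^{3/2}\sqrt{\log n}/\delta\big\rceil .$$

If $\delta=0$ or this number exceeds $n^2$, use the exact core instead. In both cases,

$$\|D_c(y)-D_c(y')\|\le\delta\lambda_0,\qquad J\le C_\kappa\frac{K^2}{1+\theta\sqrt{K/\log K}} .$$

Apply Lemma 5. Taking $y'=0$ above and using (14) gives

$$\|D(y)\|=\delta\|y\|^2=\delta\|\mathcal H(y)\|^2,$$

so Condition 2 holds.

The matrix $yy^H-y'y'^H$ has at most one eigenvalue of each sign. Hence $\big|\|y\|^2-\|y'\|^2\big|\le\lambda_0$. By (14), for all $y,y'$,

$$\|D(y)-D(y')\|\le\delta\lambda_0=\|D(\sqrt{\lambda_0}\,u_0)\| .$$

This is Condition 3 with $\omega=1$, and $M\le N+3J$.

For part (ii), take $J=\lceil C_\eta\delta^{-2}n\log^3n\rceil$, again switching to the exact core if this exceeds $n^2$. Then $\|D_c(y)\|\le\delta\|y\|^2$ by (17), and (14) gives Condition 2. $\blacksquare$

## Appendix C: Proof of Theorem 3

The range of $\mathcal H$ is a real subspace $\mathbb V$ of dimension $2K$. Define $q_m(x)=\|a_m\|^2|a_m^Hx|^2$. For unit $x\in\mathbb V$, Condition 2 gives

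$$q_m(x)\le\|\Phi(xx^H)\|\le2+\delta,\qquad \sum_mq_m(x)=\operatorname{Tr}\Phi(xx^H)\ge(1-\delta)N .$$

Each $q_m$ is a real quadratic form of rank at most two, so its trace on $\mathbb V$ is at most $2(2+\delta)$. Summing over a real orthonormal basis of $\mathbb V$ gives

$$2K(1-\delta)N\le2(2+\delta)M .$$

For the converse, take $\mathcal H(y)=(y,0)$ and start from the exact core of Appendix B. Pad the $q^2$ vectors from the nonstandard bases with zeros. Put $p=N-K$, and replace the standard basis by the vectors

$$(\alpha e_i,\ s_l/\alpha),\qquad 1\le i\le K,\quad 0\le l\le p,\quad \alpha^4=1/(p+1),$$

with $s_l$ as in (15). These contribute $\operatorname{diag}(|y_1|^2,\dots,|y_K|^2,\|y\|^2I_p)$. Hence $D=0$, and $M\le4K^2+K(N-K+1)\le5NK$. $\blacksquare$

## Appendix D: Proof of Proposition 1

By homogeneity, assume $\|y^*\|=1$. Write $e=y-y^*$, $x=\mathcal H(y)$ and $x^*=\mathcal H(y^*)$. Suppose $\|e\|\le\epsilon_\kappa\le1/2$.

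The decoder (13) differs by a $C\eta$-Lipschitz map from $y\mapsto(\gamma\|y\|,\sqrt{1-\gamma^2}\,y,0)$, whose second derivative is bounded in this neighborhood. Also,

$$(x-x^*)x^H+x(x-x^*)^H=E+(x-x^*)(x-x^*)^H .$$

Thus, wherever $\mathcal H$ is differentiable, the derivative of $E$ in direction $e$ satisfies

$$\|\partial_eE-E\|_*\le C(\eta+\epsilon_\kappa)\|e\| .$$

Since $\Phi(E)=E+\operatorname{Tr}(E)I+D(y)-D(y^*)$, we have

$$\|\Phi(E)\|\le C\|e\|,\qquad \langle\Phi(E),E\rangle\ge\|E\|_F^2-C\delta\|e\|^2 .$$

The first column of $E$ is $\gamma(\|x\|x-\|x^*\|x^*)$. Its real inner product with $x-x^*$ is at least $\frac\gamma2(\|x\|+\|x^*\|)\|x-x^*\|^2$. Hence $\|E\|_F\ge\gamma\|e\|/4$.

When $\eta,\delta,\epsilon_\kappa\le c\gamma^2$, these estimates give

$$\partial_e\mathcal K=\langle\Phi(E),\partial_eE\rangle\ge\gamma^2\|e\|^2/32,\qquad \|\nabla\mathcal K\|\le C\|e\| .$$

Both bounds pass to limits and convex combinations of gradients, so they hold for all Clarke subgradients. A step of size $h$ therefore multiplies $\|e\|^2$ by at most $1-c\gamma^2h+Ch^2$. Here $h=\epsilon_\kappa\|y^{(0)}\|^{-2}$ lies between $4\epsilon_\kappa/9$ and $4\epsilon_\kappa$. Taking $\epsilon_\kappa$ to be a sufficiently small multiple of $\gamma^2$ makes the factor at most $1-c\gamma^4$. The iterates stay in the neighborhood and converge linearly. $\blacksquare$

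## References

[1] S. Kazemi, B. Yonel, and B. Yazıcı, "Unrolled Wirtinger flow with deep decoding priors for phaseless imaging," arXiv:2108.01735.

[2] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," arXiv:1407.1065.

[3] B. Yonel and B. Yazıcı, "A deterministic theory for exact non-convex phase retrieval," arXiv:2001.02855.

[4] P. Hand, O. Leong, and V. Voroninski, "Compressive phase retrieval: Optimal sample complexity with deep generative priors," arXiv:2008.10579.

[5] Z. Liu, S. Ghosh, and J. Scarlett, "Towards sample-optimal compressive phase retrieval with sparse and generative priors," arXiv:2106.15358.

[6] A. J. Scott, "Tight informationally complete quantum measurements," *J. Phys. A*, vol. 39, 2006.

[7] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.*, vol. 66, 2013.

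[8] S. Kimmel and Y.-K. Liu, "Phase retrieval using unitary 2-designs," arXiv:1510.08887.

[9] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, vol. 20, 2020.

[10] O. Guédon and M. Rudelson, "$L_p$-moments of random vectors via majorizing measures," *Adv. Math.*, vol. 208, 2007.

[11] O. Al-Ghattas, J. Chen, and D. Sanz-Alonso, "Sharp concentration of simple random tensors," arXiv:2502.16916.

[12] B. Alexeev, A. S. Bandeira, M. Fickus, and D. G. Mixon, "Phase retrieval with polarization," arXiv:1210.7752.

[13] A. Klappenecker and M. Rötteler, "Mutually unbiased bases are complex projective 2-designs," in *Proc. IEEE Int. Symp. Inf. Theory*, 2005.

[14] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
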